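\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand\rank{\operatorname{rank}}
\newcommand\diag{\operatorname{diag}}
\renewcommand\P{{\mathbf P}}
\newcommand\E{{\mathbf E}}
\newcommand\R{{\mathbb R}}
\newcommand\eps{{\varepsilon}}
\newcommand\CA{{\mathcal A}}
\newcommand\CB{{\mathcal B}}
\newcommand\CD{{\mathcal D}}
\newcommand\CX{{\mathcal X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The smallest gap at which singular vectors can be computed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A low rank $n\times n$ matrix is observed through iid additive noise, and we wish to compute its singular vectors. Stochastic versions of Wedin's theorem show that the singular value decomposition succeeds when the singular value $\sigma$ is well above $\sqrt n$ and its gap $\delta$ is well above $1$. They leave a basic question open:

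\vskip2mm
\centerline{\it How small can $\delta$ and $\sigma$ be, if any algorithm may be used?}
\vskip2mm

\noindent We answer it for delocalized matrices and for every noise law whose squared Hellinger distance to its translate by $t$ is $|t|^{\beta+o(1)}$, $\beta>0$. The best possible error is $n^{1/2-1/\beta+o(1)}(1/\delta+\sqrt n/\sigma)$, and it is attained in polynomial time. For uniform noise, both thresholds drop by a factor $\sqrt n$. We also show that the gap threshold is not determined by the accuracy with which the entries can be estimated. The main tool is a construction of nearly unbiased estimators whose variance matches the Hellinger lower bound.
\end{abstract}

\maketitle

{\it MSC indices: 65F15, 15A42, 62H25, 62C20}

\section{Introduction}

Principal component analysis, like many other spectral methods, needs a few singular vectors of a matrix which is known only up to noise. We study this task in the following form.

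\begin{problem}
Let $A$ be an unknown real $n\times n$ matrix of low rank, with singular values $\sigma_1\ge\dots\ge\sigma_n$ and right singular vectors $v_1,\dots,v_n$. Let the entries of $E$ be independent copies of a random variable $\xi$. Given $Y=A+E$, approximate $v_k$.
\end{problem}

The error of a vector $\hat v_k$ is measured by $\sin\angle(\hat v_k,v_k)$. We write $\delta_k:=\min_{j\ne k}|\sigma_k-\sigma_j|$ for the gap. The spectral norm of a matrix $M$ is $\|M\|$, and $\|M\|_\infty$ is the largest absolute value of an entry.

\subsection{Perturbation bounds}

The usual solution is to return the singular vector $v_k'$ of $Y$. By the theorems of Davis--Kahan \cite{DK} and Wedin \cite{Wed}, its error is $O(\|E\|/\delta_k)$, so for typical noise one needs $\delta_k\gg\sqrt n$. Vu \cite{Vu} discovered that a far smaller gap is enough when $A$ has low rank $r$. For Bernoulli noise and large $\sigma_1$, he showed that $\delta_1\gg\sqrt{r\log n}$ suffices. His bound was sharpened in \cite{OVW1,OVW2,Wang}; see \cite{LWW} for heterogeneous noise. For gaussian noise, and up to factors polynomial in $r$ and $\log n$, one has \cite{OVW2}
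\begin{equation}\label{eq:svd}
\sin\angle(v_1',v_1)\lesssim \frac1{\delta_1}+\frac{\sqrt n}{\sigma_1}.
\end{equation}
There are thus two thresholds, one for the gap and one for the signal.

\subsection{Non-gaussian noise}

Vu stresses that actual noise is not gaussian: it is often discrete, and part of it comes from rounding. He also suggests that little can be learned about $A$ once $\sigma_1\ll\sqrt n$. However, \eqref{eq:svd} describes one particular algorithm, and this algorithm makes no use of the shape of the noise.

\begin{question}\label{q}
For a given noise law, what are the true thresholds for the gap and for the signal?
\end{question}

The closest results concern noise with a smooth density. In that case one should apply the score function to each entry before taking the singular value decomposition, which replaces the variance by the inverse Fisher information \cite{LKZ,PWBM}. Montanari, Ruan and Yan \cite{MRY} proved that this is minimax optimal and can be done without knowing the density. The gain is a constant factor, and the gaps considered there are of order $\sqrt n$. Small gaps under gaussian noise are treated in \cite{LCPC}. None of this applies when the Fisher information is infinite, as it is for uniform noise.

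In the one-dimensional problem of estimating a shift, such laws are classified by the Hellinger distance $H(P,Q):=(\int(\sqrt{dP}-\sqrt{dQ})^2)^{1/2}$; see \cite{IH,CV}. Put
$$h(t):=H(\text{law of }\xi,\ \text{law of }\xi+t)^2 .$$
We say that $\xi$ has {\it exponent} $\beta$ if $h(t)=|t|^{\beta+o(1)}$ as $t\to0$. Necessarily $\beta\le2$. Laws with finite Fisher information (gaussian, Laplace, Cauchy) have exponent $2$. The uniform and exponential laws have exponent $1$. For $0<\beta<2$, the density proportional to $(1-x^2)^{\beta-1}$ on $(-1,1)$ has exponent $\beta$. The definition asks for no moments, symmetry, unimodality or smoothness.

\subsection{Optimal bounds}

We call $A$ {\it $s$-spread} if the orthogonal projections onto its column space and its row space have all diagonal entries at most $s/n$. This is the standard incoherence condition, and it implies $\rank A\le s$. Some condition of this kind is needed: if $A$ has a single nonzero row, each coordinate of $v_1$ is observed only once.

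We begin with uniform noise, which is exactly the error of rounding with subtractive dither.

\begin{corollary}\label{cor}
Let $\xi$ be uniform on $[-1/2,1/2]$ and fix $\eps>0$. Suppose that $A$ is $n^{o(1)}$-spread, that $n^{\eps}\le\sigma_1\le n^{O(1)}$, and that $\delta_1\ge n^{-1/2+\eps}$. Then one can compute in polynomial time a vector $\hat v_1$ such that $\sin\angle(\hat v_1,v_1)=o(1)$ with probability $1-o(1)$. If the factor $n^\eps$ is removed from either hypothesis, no procedure can do so.
\end{corollary}

Both thresholds are smaller than those in \eqref{eq:svd} by a factor $\sqrt n$. The corollary is a special case of the next two theorems, which answer Question \ref{q} for every law with a positive exponent.

\begin{theorem}\label{thm:upper}
Let $\xi$ have exponent $\beta\in(0,2]$ and fix $\alpha,\eps>0$. There is a randomized polynomial time algorithm with the following property. Let $1\le s\le n^{1/10}$, and let $A$ be $s$-spread with $\sigma_1\le n^\alpha$. Given $Y$, $s$ and $k\le\rank A$, it returns $\hat v_k$ such that with probability $1-o(1)$
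\begin{equation}\label{eq:main}
\sin\angle(\hat v_k,v_k)\le s^{6+3/\beta}\,n^{1/2-1/\beta+\eps}\Big(\frac1{\delta_k}+\frac{\sqrt n}{\sigma_k}\Big).
\end{equation}
For an arbitrary $\xi$, the same holds with $\beta=2$. If $\xi$ has an atom, the factor in front of the parenthesis can be replaced by $n^{-D}$, for any constant $D$.
\end{theorem}

There is no assumption on the condition number of $A$ or on its other gaps. The law of $\xi$ is assumed known. It enters only through $O(\log n)$ real functions, which do not depend on the data. The running time counts evaluations of these functions, real arithmetic operations and spectral decompositions.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $\xi$ and all large even $n$. Let $t>0$ satisfy $h(t)\le1/(4n)$, and let $0<\delta\le\sigma$. For every procedure $\hat v_1$, efficient or not, there is a $9$-spread matrix $A$ of rank at most $2$, with $\sigma\le\sigma_1\le3(\sigma+nt)$ and $\delta_1\ge\delta$, such that with probability at least $1/4$
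$$\sin\angle(\hat v_1,v_1)\ge c\min\Big\{1,\ t\sqrt n\Big(\frac1\delta+\frac{\sqrt n}{\sigma}\Big)\Big\}.$$
\end{theorem}

If $\xi$ has exponent $\beta$, we may take $t=n^{-1/\beta-\eps}$. So for $s=n^{o(1)}$ both terms of \eqref{eq:main} are optimal up to $n^{\eps}$, for every $\eps>0$.

The gap term is the difficult one. Take uniform noise and a matrix of rank two with $\sigma_1=n^{1/4}$ and $\delta_1=n^{-1/4}$. The signal is far below $\|E\|$. The entries of $A$ can be estimated to within about $1/n$, which gives an error of about $1$ in norm. This exceeds the gap, so Wedin's theorem says nothing even about the improved estimate. Theorem \ref{thm:upper} gives the error $n^{-1/4+\eps}$.

This difficulty is not an artifact of the method. In Section \ref{sec:ext} we give a law, depending on $n$, under which the entries of $A$ can be estimated as well as under a law of exponent $5/3$, and yet the gap threshold is no better than for gaussian noise.

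\vskip2mm
{\it The method.} Suppose we know $A$ to within $\gamma$ in each entry. Each residual then has the form $\xi+t$ with $|t|\le\gamma$. We replace it by $\psi(\xi+t)$, where $\psi$ is chosen to have mean close to $t$ and small variance. This is a new instance of the problem with less noise, and we iterate. To resolve small gaps, the bias of $\psi$ must be smaller than $\gamma$ by a factor $\sqrt n$. Our key result, Lemma \ref{lem:key}, says that this costs almost nothing. In classical terms, the Barankin bound \cite{Bar} for nearly unbiased estimation on $[-\gamma,\gamma]$ agrees with the two-point Hellinger bound up to $\gamma^{o(1)}$.

Several ingredients are borrowed. Reducing the entrywise error with fresh samples is common in matrix completion \cite{JN}, and the formula in Lemma \ref{lem:nys} is of pseudoskeleton type \cite{GTZ}. Independent copies are used to remove bias in \cite{CWC,KL}. The use of convex duality to construct estimators follows \cite{DL,PW}. The lower bounds use Assouad's method and the second moment method as in \cite{MNS,PWBM}.

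\vskip2mm
Section \ref{sec:prelim} collects the tools and proves the key lemma. Theorems \ref{thm:upper} and \ref{thm:lower} are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:ext} contains the example just mentioned and some remarks. One technical lemma is proved in the appendix.

\section{Preliminaries: Linear Algebra and Probability}\label{sec:prelim}

Throughout, $n$ is large and $L:=\log n$. The constants $C,c>0$ never depend on $n$, $s$ or $A$. We write $\circ$ for the entrywise product.

\subsection{Linear algebra}

We use two forms of the Davis--Kahan theorem for symmetric matrices $M,M'$. First, let the columns of $Q$ be orthonormal eigenvectors of $M'$ with eigenvalues in an interval $I$. Let $\Pi$ be a spectral projection of $M$ such that the remaining eigenvalues of $M$ are at distance at least $g$ from $I$. Then $\|Q-\Pi Q\|\le\|M-M'\|/g$ \cite{DK}. Second, if the $j$th eigenvalue of $M$ is at distance at least $g$ from the others, then the sine of the angle between the $j$th eigenvectors of $M$ and $M'$ is at most $2\|M-M'\|/g$ \cite{YWS}.

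\begin{lemma}\label{lem:had}
If $\Delta$ has rank $r$, then $\|\Delta\circ X\|\le r\|\Delta\|_\infty\|X\|$ for every $X$.
\end{lemma}

\begin{proof}
Choose columns $a_1,\dots,a_r$ of $\Delta$ spanning the largest volume. By Cramer's rule, $\Delta=\sum_la_lb_l^T$ with $\|b_l\|_\infty\le1$. Now use $(ab^T)\circ X=\diag(a)X\diag(b)$.
\end{proof}

\begin{lemma}\label{lem:nys}
Let $A$ be $s$-spread, put $\nu:=\sqrt{s/n}$, and let $\|W_1-A\|\le\theta$. Let $\hat U\hat\Sigma\hat V^T$ be the part of the singular value decomposition of $W_1$ with singular values above $2\theta$, and put $F:=\hat V\hat\Sigma^{-1}\hat U^T$. Then $\rank F\le s$. Moreover, if
$$\|e_i^T(W_2-A)\hat V\|\le\nu\theta\quad\text{and}\quad\|\hat U^T(W_3-A)e_j\|\le\nu\theta,$$
then $|(W_2FW_3-A)_{ij}|\le10\nu^2\theta$.
\end{lemma}

\begin{proof}
The rank bound follows from Weyl's inequality. Put $N_l:=W_l-A$. We have $\|F\|\le1/(2\theta)$ and $\|FW_1\|,\|W_1F\|\le1$, so $\|FA\|,\|AF\|\le3/2$. Also $\|W_1-W_1FW_1\|\le2\theta$, and substituting $A=W_1-N_1$ gives $\|A-AFA\|\le6\theta$.

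The matrix $A-AFA$ has its columns and rows in the column and row spaces of $A$. Its entries are therefore at most $6\nu^2\theta$. Similarly $\|FAe_j\|,\|e_i^TAF\|\le3\nu/2$. Hence the $(i,j)$ entry of
$$W_2FW_3-AFA=N_2FA+AFN_3+N_2FN_3$$
is at most $3\nu^2\theta+\nu^2\theta/2$ in absolute value.
\end{proof}

\subsection{Probability}

The following is a special case of the matrix Bernstein inequality \cite{Tropp}.

\begin{lemma}\label{lem:bern}
Let $N$ be an $n\times n$ matrix with independent centered entries, of variance at most $v^2$ and absolute value at most $M$. Then $\|N\|\le C(v\sqrt{nL}+ML)$ with probability at least $1-n^{-10}$.
\end{lemma}

The Hellinger distance is a metric and dominates the total variation distance. Its square is convex, and is subadditive over product measures. In particular $h$ is even and $\sqrt h$ is subadditive. Thus, if $\xi$ has exponent $\beta$, then as $R\to0$
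\begin{equation}\label{eq:h}
\sqrt{h(x)}\le R^{\beta/2-o(1)}(1+|x|/R)\quad\text{uniformly in }x\in\R .
\end{equation}
With $\beta=0$, this holds for every law.

\subsection{Nearly unbiased estimators}

Our first construction works for all laws.

\begin{lemma}\label{lem:bulk}
Suppose that $\xi$ lies in some interval of length $\ell_0$ with probability at least $0.9$. Let $\gamma>0$ and $\ell:=\ell_0+\gamma$. There is a function $\psi$ with $|\psi|\le5L^2\ell$ and $|\E\psi(\xi+t)-t|\le\ell/n^2$ for $|t|\le\gamma$.
\end{lemma}

\begin{proof}
Let $K:=\lceil L\rceil$ and $\theta_j:=(1-\cos(\pi j/K))/2$ for $0\le j\le K$. By Lagrange interpolation there are weights $w_j$, of alternating signs, such that $\sum w_jq(\theta_j)=q'(0)$ for all polynomials $q$ of degree at most $K$. Taking for $q$ the Chebyshev polynomial $T_K(1-2\theta)$ gives $\sum|w_j|=2K^2$.

For $0\le\theta\le1$ we have $|\E e^{i\theta\xi/\ell}|\ge0.9\cos(1/2)-0.1>1/2$. Put
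$$\psi(x):=\ell\operatorname{Im}\sum_jw_j\frac{e^{i\theta_jx/\ell}}{\E e^{i\theta_j\xi/\ell}} .$$
Then $|\psi|\le4K^2\ell$ and $\E\psi(\xi+t)=\ell\sum_jw_j\sin(\theta_jt/\ell)$. Replacing the sine by its Taylor polynomial of degree $K$ shows that this mean is within $2K^2\ell/(K+1)!\le\ell/n^2$ of $t$.
\end{proof}

In the rest of this section, {\it either $\xi$ has exponent $\beta\in(0,2)$, or $\xi$ has an atom and we set $\beta:=0$}. The next lemma says that every frequency band carries information about the position of $\xi$. It is proved in Appendix \ref{app}. The spectrum of a bounded function is the support of its distributional Fourier transform.

\begin{lemma}\label{lem:band}
Fix $0<\eta<1$. As $\rho\to0$, there are real functions $g$ with $|g|\le C$ and with spectrum in $\{\rho^{-1+\eta}\le|\theta|\le2\rho^{-1-\eta}\}$, such that $\E g(\xi)\ge\rho^{\beta+o(1)}$ and, uniformly in $x\in\R$,
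$$\big(\E g(\xi+x)^2\big)^{1/2}\le\rho^{(1-\eta)\beta/2-o(1)}+C\sqrt{h(x)} .$$
\end{lemma}

We can now prove the key lemma.

\begin{lemma}\label{lem:key}
Fix $\eps>0$. For every sufficiently small $\gamma>0$ there is a bounded function $\psi$ such that for all $|t|\le\gamma$
$$|\E\psi(\xi+t)-t|\le\gamma^3,\qquad\E\psi(\xi+t)^2\le\gamma^{2-\beta-\eps}.$$
\end{lemma}

The exponent $2-\beta$ cannot be improved. By Cauchy--Schwarz, $|\E\psi(\xi+\gamma)-\E\psi(\xi)|^2$ is at most $4h(\gamma)$ times the larger of the two second moments.

\begin{proof}
We assume $\eps<1/4$ and prove the lemma with $13\eps$ in place of $\eps$. Put
$$K:=\lceil5/\eps\rceil,\quad\eta:=\frac\eps{4K},\quad R:=\gamma^{1-2\eps},\quad r:=\gamma^{1-\eps},\quad M:=\gamma^{1-\beta-4\eps}.$$
Constants in this proof may depend on $\eps$. For $1\le j\le K$, let $a_j:=1-2\eps+(4j-2)\eta$, and let $g_j$ be given by Lemma \ref{lem:band} with $\rho=\gamma^{a_j}$. The spectrum of $g_j$ lies in $\pm I_j$, where $I_j:=[\gamma^{-a_j+\eta},2\gamma^{-a_j-\eta}]$. Write $I^{(\lambda)}:=[\lambda^{-1}\min I,\lambda\max I]$. For small $\gamma$, the intervals $I_j^{(4)}$ are pairwise disjoint and lie in $[1/R,1/r]$.

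Let $\mu_j(x):=\E g_j(\xi+x)$. This function is bounded and has spectrum in $\pm I_j$. So Bernstein's inequality for band-limited functions gives $|\mu_j^{(l)}|\le Cr^{-l}$. By Lemma \ref{lem:band} and \eqref{eq:h},
\begin{equation}\label{eq:gj}
\mu_j(0)\ge\gamma^{\beta+o(1)},\qquad\big(\E g_j(\xi+x)^2\big)^{1/2}\le R^{\beta/2}\gamma^{-o(1)}(1+|x|/R).
\end{equation}

Consider the compact subset of $\R^K$ consisting of the origin and the points
$$\pm\frac{(\mu_j'(x),\mu_j''(x),\dots,\mu_j^{(K)}(x))}{1+|x|/R},\qquad1\le j\le K,\quad x\in\R .$$
We claim that its convex hull contains $(1/M,0,\dots,0)$.

Suppose not. A separating hyperplane then gives a real polynomial $Q(z)=z+c_2z^2+\dots+c_Kz^K$ such that
\begin{equation}\label{eq:sep}
|Q(\partial)\mu_j(x)|\le(1+|x|/R)/M\quad\text{for all $j$ and $x$},
\end{equation}
where $\partial=d/dx$. Write $Q(z)=z\prod_l(1-z/z_l)$. There are at most $K-1$ roots $z_l$, so for some $j$ none of them has modulus in $I_j^{(4)}$. For complex $z$ with $|z|\in I_j^{(3)}$, each factor $1-z/z_l$ has modulus at least $1/4$. Hence $|Q(z)|\ge c/R$ for these $z$.

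Let $\omega$ be a smooth even function, equal to $1$ near $\pm I_j$ and supported in $\pm I_j^{(2)}$, with $|\omega^{(l)}|\le CR^l$ for $l\le3$. Define $\zeta$ by $\hat\zeta(\theta):=\omega(\theta)/Q(i\theta)$. Cauchy's estimates give $|\hat\zeta^{(l)}|\le CR^{l+1}$ for $l\le3$, and $\hat\zeta$ is supported in $[-1/r,1/r]$. Therefore
$$|\zeta(x)|\le C(R/r)(1+|x|/R)^{-3}.$$
Since $\omega=1$ near the spectrum of $\mu_j$, we have $\mu_j=\zeta*Q(\partial)\mu_j$. Now \eqref{eq:sep} yields
$$\mu_j(0)\le\frac{CR^2}{rM}=C\gamma^{\beta+\eps}.$$
This contradicts \eqref{eq:gj} and proves the claim.

By the claim, there is a finite sum
$$\psi_0(y)=\sum_lb_l\,g_{j_l}(y+x_l),\qquad\sum_l|b_l|(1+|x_l|/R)\le M,$$
such that $\mu(t):=\E\psi_0(\xi+t)$ satisfies $\mu'(0)=1$ and $\mu''(0)=\dots=\mu^{(K)}(0)=0$. As $M\le\gamma^{-2}$, Taylor's formula gives, for $|t|\le\gamma$,
$$|\mu(t)-\mu(0)-t|\le CM(\gamma/r)^{K+1}\le C\gamma^{3+\eps}\le\gamma^3 .$$
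By \eqref{eq:gj} and Minkowski's inequality, for the same $t$,
$$\big(\E\psi_0(\xi+t)^2\big)^{1/2}\le MR^{\beta/2}\gamma^{-o(1)}\le\gamma^{1-\beta/2-6\eps}.$$
This also bounds $|\mu(0)|$, so we can take $\psi:=\psi_0-\mu(0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Put $\kappa:=s^3L^5$. We call $\psi$ a {\it linearizer at scale $\gamma$ with bias $b$} if for all $|t|\le\gamma$
$$|\E\psi(\xi+t)-t|\le b,\qquad\E\psi(\xi+t)^2\le\gamma^2n/\kappa .$$
The following statement holds for any law, which may depend on $n$.

\begin{proposition}\label{prop}
Let $A$ and $s$ be as in Theorem \ref{thm:upper}, and let $n^{-C}\le\gamma_*\le1$. Suppose that at every scale $\gamma\ge\gamma_*$ there is a linearizer with bias $\gamma/(200s)$.

(a) One can compute in polynomial time a matrix $B$ such that $\|A-B\|_\infty\le\gamma_*$ with probability $1-o(1)$.

(b) Suppose also that at the scale $\gamma=10s\gamma_*$ there is a linearizer with bias $\gamma/\sqrt n$. Then one can compute in polynomial time a vector $\hat v_k$ such that with probability $1-o(1)$
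$$\sin\angle(\hat v_k,v_k)\le\kappa^2\gamma_*\sqrt n\Big(\frac1{\delta_k}+\frac{\sqrt n}{\sigma_k}\Big).$$
\end{proposition}

Let us first deduce the theorem. Note that $\kappa\le n^{0.3}L^5$ and $\gamma/\sqrt n\le\gamma/(200s)$. For any fixed law, Lemma \ref{lem:bulk} gives a linearizer with bias $\gamma/\sqrt n$ at every scale $\gamma\ge L^3\sqrt{\kappa/n}$. Taking this value for $\gamma_*$ proves \eqref{eq:main} with $\beta=2$.

Now let $\beta<2$, with $\beta=0$ in the case of an atom, and fix a small $\eps'>0$. Put $\gamma_*:=(\kappa/n)^{1/(\beta+\eps')}$. The scales $\gamma\ge n^{-1/4}$ are covered by Lemma \ref{lem:bulk}. For $\gamma_*\le\gamma\le n^{-1/4}$ we use Lemma \ref{lem:key}. Its bias is $\gamma^3\le\gamma/\sqrt n$, and its second moment is at most $\gamma^{2-\beta-\eps'}\le\gamma^2n/\kappa$. If $\eps'$ is small enough, part (b) gives \eqref{eq:main} when $\beta>0$, and the factor $n^{-D}$ when $\beta=0$.

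It remains to prove the proposition. Put $p:=1/(sL^3)$. We form disjoint random classes $\Omega_1,\dots,\Omega_T$ of positions, where $T=O(L^2)$. Each position, independently of the others, is put in $\Omega_l$ with probability $p$ for each $l$, and otherwise in no class. Let $1_{\Omega_l}$ be the corresponding $0/1$ matrix. By Chernoff's bound, with probability $1-o(1)$,
\begin{equation}\label{eq:sparse}
\text{each row and column has at most $Cn/(sL)$ positions in }\textstyle\bigcup_l\Omega_l .
\end{equation}

\subsection{Halving the error}

We use the classes one after another. The {\it past} consists of the classes used so far and the noise on them. If the past ever violates \eqref{eq:sparse}, we count the run as a failure.

Suppose that $B$ is determined by the past and $\|A-B\|_\infty\le\gamma$. Take a linearizer at scale $\gamma$, and replace its values by $0$ wherever their modulus exceeds $M:=200s\gamma n/\kappa$. This changes each mean by at most $\gamma^2n/(\kappa M)=\gamma/(200s)$. So the resulting function $\psi$ has bias at most $\gamma/(100s)$.

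Given the past, each unused position lies in the next class $\Omega_l$ independently with probability $p_l:=p/(1-(l-1)p)\ge p$, and carries fresh noise. Applying $\psi$ entrywise, form
$$W:=B+p_l^{-1}1_{\Omega_l}\circ\psi(Y-B).$$
Write $W-A=Z+N$, where $Z$ is the conditional mean given the past. Put $\theta:=\gamma n/(20s)$ and $\nu:=\sqrt{s/n}$.

The entries of $Z$ are at most $\gamma/(100s)$ at unused positions, and at most $\gamma$ at used ones. By \eqref{eq:sparse} and Schur's test,
$$\|Z\|\le\frac{\gamma n}{100s}+\frac{C\gamma n}{sL}\le\frac\theta2 .$$
Also, every row and column of $Z$ has length at most
$$\gamma\sqrt n\Big(\frac1{10^4s^2}+\frac C{sL}\Big)^{1/2}\le\frac{\gamma\sqrt n}{40\sqrt s}=\frac{\nu\theta}2 .$$
The entries of $N$ are conditionally independent and centered. Their variance is at most $\gamma^2n/(\kappa p)=\gamma^2n/(sL)^2$, and their modulus is at most $2M/p=400\gamma n/(sL^2)$. By Lemma \ref{lem:bern}, $\|N\|\le\theta/2$ with probability $1-o(1)$. Moreover, if $\hat V$ is determined by the past and has at most $s$ orthonormal columns, then
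$$\E\|e_i^TN\hat V\|^2\le\frac{\gamma^2n}{sL^2}=\frac{400(\nu\theta)^2}{L^2},$$
and likewise for the columns of $N$.

Form $W_1,W_2,W_3$ in this way from three consecutive classes, with the same $B$. Fix $(i,j)$. By the above bounds and Markov's inequality, the hypotheses of Lemma \ref{lem:nys} hold with conditional probability at least $0.9$. In that case
$$|(W_2FW_3-A)_{ij}|\le10\nu^2\theta=\gamma/2 .$$
Repeat this $\lceil20L\rceil$ times, still with the same $B$, and let $B'$ be the entrywise median of the results. By the Azuma--Hoeffding inequality, a given entry of $B'$ is wrong by more than $\gamma/2$ with probability at most $n^{-6}$. So $\|A-B'\|_\infty\le\gamma/2$, except with probability $n^{-4}$.

We start from $B=0$ and $\gamma=2^j\gamma_*\ge n^\alpha$ with $j=O(L)$. After $j$ rounds, which use $O(L^2)$ classes, we obtain part (a).

\subsection{Nearly unbiased copies of the error}

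Let $B_0$ be the matrix from part (a). Apply Lemma \ref{lem:nys} with $W_1=W_2=W_3=B_0$ and $\theta=n\gamma_*$. We obtain a matrix $B$ of rank at most $s$ such that $\Delta:=A-B$ satisfies $\|\Delta\|_\infty\le\gamma:=10s\gamma_*$. Note that $\rank\Delta\le2s$.

Let $\psi$ be the linearizer from part (b). Take $m:=\lceil\log_2n\rceil$ new classes, renamed $\Omega_1,\dots,\Omega_m$, and put
$$X_l:=p^{-1}1_{\Omega_l}\circ\psi(Y-B).$$
Let $J$ be the all-ones matrix. By Lemma \ref{lem:bern}, with probability $1-o(1)$ we have $\|p^{-1}1_{\Omega_l}-J\|\le C\sqrt{nL/p}$ for all $l$. In particular $\|p^{-1}1_{\Omega_l}\|\le2n$.

From now on we condition on all the classes and on the noise used to build $B$. The matrices $X_l$ are then independent, with independent entries. We have
$$\E X_l-\Delta=\Delta\circ(p^{-1}1_{\Omega_l}-J)+p^{-1}1_{\Omega_l}\circ Z,\qquad\|Z\|_\infty\le\gamma/\sqrt n .$$
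By Lemma \ref{lem:had}, the first term has norm at most $Cs\gamma\sqrt{nL/p}$. The second has norm at most $2\gamma\sqrt n$; this is where the small bias is needed. So, with $\tau:=s^2L^3\gamma\sqrt n$,
\begin{equation}\label{eq:copies}
\|\E X_l-\Delta\|\le\tau,\qquad\operatorname{Var}(X_l)_{ij}\le\tau^2,\qquad\|\Delta\|\le\tau\sqrt n .
\end{equation}

\subsection{Resolving the gap}

Put $e:=Ls^3\tau$. We will construct $\hat v_k$ such that with probability $1-O(L^{-2})$
\begin{equation}\label{eq:goal}
\sin\angle(\hat v_k,v_k)\le Ce\Big(\frac1{\delta_k}+\frac{\sqrt n}{\sigma_k}\Big).
\end{equation}
Since $e=10s^6L^4\gamma_*\sqrt n$, this implies part (b). We may assume $\sigma_k\ge e\sqrt n$, as otherwise \eqref{eq:goal} is trivial.

Let $\CA,\CB,\CD,\CX_l$ be the symmetric dilations of $A,B,\Delta,X_l$. Thus $\CA=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, and $w:=(u_k,v_k)/\sqrt2$ is an eigenvector of $\CA$ with eigenvalue $\sigma_k$, where $u_k$ is the left singular vector. Put $\theta:=3\tau\sqrt n$. By \eqref{eq:copies}, for fixed unit vectors $x,y\in\mathbb C^{2n}$,
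\begin{equation}\label{eq:two}
\E\|\CX_ly\|^2\le\theta^2,\qquad\E|x^T(\CX_l-\CD)y|^2\le2\tau^2 .
\end{equation}

Let $b$ be the $k$th singular value of $B$ and put $g:=b/(16s)$. By Weyl's inequality, $\sigma_k/2\le b\le2\sigma_k$. Hence $g\ge8\theta$ and $e\le b/8$. As $\CB$ has at most $s$ positive eigenvalues, there is a circle $\Gamma$ with center $b$ and radius in $[b/4,b/2]$ at distance at least $g$ from the spectrum of $\CB$.

For $z\in\Gamma$, put $R:=(z-\CB)^{-1}$, so that $\|R\|\le1/g$. The resolvent $G:=(z-\CA)^{-1}=\sum_{j\ge0}R(\CD R)^j$ is unknown, but we can compute
$$\hat G:=\sum_{j=0}^mR\CX_1R\CX_2\cdots R\CX_jR .$$
The $j$th terms of the two sums differ by
$$\sum_{l=1}^j(R\CD)^{l-1}R\,(\CX_l-\CD)\,R\CX_{l+1}\cdots R\CX_jR .$$
Multiply by fixed unit vectors $x^T$ and $y$ on the two sides. By independence and \eqref{eq:two}, each summand then has $L^2$ norm at most $2\tau\theta^{j-1}g^{-j-1}$. The terms of $G$ with $j>m$ have total norm at most $2\theta g^{-2}8^{-m}\le\tau g^{-2}$. Since $\theta/g\le1/8$, we conclude that
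\begin{equation}\label{eq:G}
\big(\E|x^T(\hat G-G)y|^2\big)^{1/2}\le C\tau/g^2 .
\end{equation}

Let the columns of $Q$ be the $d\le s$ orthonormal eigenvectors of $\CB$ with eigenvalues inside $\Gamma$. Let $\Pi$ be the spectral projection of $\CA$ for the inside of $\Gamma$. By Weyl's inequality, the eigenvalues of $\CA$ and of $\CB$ inside $\Gamma$ have the same indices, and $k$ is one of them. By Davis--Kahan, $\|Q-\Pi Q\|\le\theta/g$. Consider the $d\times d$ matrices
\begin{align*}
S_0&:=Q^T\Pi Q=\frac1{2\pi i}\oint_\Gamma Q^TGQ\,dz,\\
S_1&:=Q^T(\CA-b)\Pi Q=\frac1{2\pi i}\oint_\Gamma(z-b)Q^TGQ\,dz .
\end{align*}
We have $\|S_0-I\|\le(\theta/g)^2$ and $\|S_1\|\le b$. The columns of $O:=\Pi QS_0^{-1/2}$ form an orthonormal basis of the range of $\Pi$, and $\|O-Q\|\le2\theta/g$. The matrix
$$S:=S_0^{-1/2}S_1S_0^{-1/2}=O^T(\CA-b)O$$
has the eigenvector $y:=O^Tw$. Its eigenvalue $\sigma_k-b$ is at distance at least $\delta_k$ from the others.

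Define $\hat S_0,\hat S_1$ by putting $\hat G$ in place of $G$ in the integrals and taking symmetric parts. These are real matrices, and they can be computed as sums of residues of rational functions. Apply \eqref{eq:G} to their $d^2$ entries. By Chebyshev's inequality, with probability $1-O(L^{-2})$,
$$b\|\hat S_0-S_0\|+\|\hat S_1-S_1\|\le e .$$
On this event $\hat S:=\hat S_0^{-1/2}\hat S_1\hat S_0^{-1/2}$ satisfies $\|\hat S-S\|\le Ce$. Let $\hat y$ be the unit eigenvector of $\hat S$ whose position in the ordering is that of the index $k$ among the indices inside $\Gamma$. By Davis--Kahan, $\sin\angle(\hat y,y)\le Ce/\delta_k$. So, for a suitable choice of sign,
$$\|Q\hat y\pm w\|\le Ce/\delta_k+2\theta/g\le Ce\big(1/\delta_k+\sqrt n/\sigma_k\big).$$
Let $\hat v_k$ consist of the last $n$ coordinates of $Q\hat y$, normalized. Then \eqref{eq:goal} holds, and the proof is complete. \qed

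\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use two families of matrices, each indexed by independent uniform signs $\epsilon_j$. In both, changing one sign shifts a block of $n$ entries by $t$, and the blocks are disjoint. The two possible laws $P_\pm$ of a block of $Y$ are within $\sqrt{nh(t)}\le1/2$ in total variation. So we can write $P_\pm=\frac12P_0+\frac12P_\pm'$ for some probability measures $P_0,P_\pm'$.

Generate $(\epsilon,\epsilon',Y)$ independently for each $j$ as follows. With probability $1/2$, draw the block from $P_0$, and draw $\epsilon_j,\epsilon_j'$ independently and uniformly. Otherwise draw a uniform sign $\epsilon_j=\epsilon_j'$, and draw the block from $P'_{\epsilon_j}$. Entries outside the blocks are drawn from their law in the model. Both $(\epsilon,Y)$ and $(\epsilon',Y)$ then follow the model.

Suppose that $\sin\angle(v_1(\epsilon),v_1(\epsilon'))\ge2\eta$ with probability at least $1/2$. By the triangle inequality, every procedure then has error at least $\eta$ with probability at least $1/4$, for some value of $\epsilon$.

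\vskip2mm
{\it The signal term.} Let $a:=\max(2\sigma/n,t)$ and $w_j:=a+t\epsilon_j/2$. Let every row of $A$ equal $w$. Since $a/2\le w_j\le3a/2$, this matrix is $9$-spread, and $\sigma\le\sigma_1=\delta_1\le3(\sigma+nt)$. With probability $1-o(1)$, each of the patterns $(\epsilon_j,\epsilon_j')=(1,-1)$ and $(-1,1)$ occurs at least $n/10$ times. By Lagrange's identity,
$$\sin^2\angle(w,w')=\frac{\sum_{i<j}(w_iw_j'-w_jw_i')^2}{\|w\|^2\|w'\|^2}\ge\frac{(n/10)^2(2at)^2}{(9na^2/4)^2}.$$
This gives the lower bound $c\min(1,nt/\sigma)$, which proves the theorem if $\sigma\le2nt$ or $\delta\ge\sigma/2$.

\vskip2mm
{\it The gap term.} Assume $\sigma>2nt$ and $\delta<\sigma/2$. We may replace $\delta$ by $\max(\delta,t\sqrt n)$. Define $a,b>0$ by
$$a=\sqrt2\,\sigma/n,\qquad b^2+t^2/4=2(\sigma-\delta)^2/n^2,$$
and note that $b\ge t$. Let all entries in the left half of $A$ equal $a$. In the right half, let the entries of rows $2j-1$ and $2j$ equal $b+t\epsilon_j/2$ and $-b+t\epsilon_j/2$ respectively, for $j\le n/2$.

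The column space is spanned by the all-ones vector and a vector orthogonal to it, whose entries are at most $2b$ and whose length is at least $b\sqrt n$. The row space is spanned by the indicators of the two halves. So $A$ is $5$-spread. In the basis of the normalized indicators,
$$A^TA=\begin{pmatrix}\sigma^2&\sigma tS/\sqrt2\\\sigma tS/\sqrt2&(\sigma-\delta)^2\end{pmatrix},\qquad S:=\sum_j\epsilon_j .$$
Hence $\sigma\le\sigma_1\le\sqrt2\sigma$ and $\sigma_2\le\sigma-\delta$. The angle $\phi\in(-\pi/4,\pi/4)$ between $v_1$ and the first basis vector satisfies
$$\tan2\phi=\lambda\,\frac{tS}\delta,\qquad\lambda:=\frac{\sqrt2\,\sigma}{2\sigma-\delta}\in[0.7,1].$$
Each of $S$, $S'$ and $S-S'$ has variance $n/2$. By the central limit theorem, with probability at least $1/2$ we have $|S|,|S'|\le3\sqrt n$ and $|S-S'|\ge\sqrt n/10$. Then $|\phi-\phi'|\ge ct\sqrt n/\delta$. Using whichever family gives the larger bound completes the proof. \qed

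\section{Extensions}\label{sec:ext}

It is natural to ask whether Theorem \ref{thm:upper} extends to all noise in the following form: if the entries of $A$ can be found to within $\gamma_*$, then a gap of about $\gamma_*\sqrt n$ suffices. The answer is no. Let $\varphi$ be the standard gaussian density, and consider the density
\begin{equation}\label{eq:wave}
f(x):=c_n\varphi(x)\big(1+a\cos(x/\rho)\big),\qquad a:=n^{-3/10},\quad\rho:=n^{-2/5},
\end{equation}
where $c_n=1+o(1)$ is the normalizing constant. Its fine structure lives at a single frequency, whereas the proof of Lemma \ref{lem:key} needed many.

\begin{theorem}\label{thm:sep}
Let $\xi$ have the density \eqref{eq:wave}, with $n$ large and even.

(a) If $A$ is $O(1)$-spread and $\sigma_1\le n^{O(1)}$, one can compute in polynomial time a matrix $B$ such that $\|A-B\|_\infty\le n^{-3/5+o(1)}$ with probability $1-o(1)$.

(b) There is an absolute constant $c>0$ such that, for every $\sigma\ge n$ and every procedure $\hat v_1$, there is a $7$-spread matrix $A$ with $\sigma_1=\sigma+O(1)$ and $\delta_1\ge c$ for which $\sin\angle(\hat v_1,v_1)\ge1/3$ with probability at least $1/3$.
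\end{theorem}

For a law of exponent $5/3$, Proposition \ref{prop} gives the same entrywise accuracy as in (a). But in that case a gap of $n^{-1/10+\eps}$ is enough.

\begin{proof}
(a) Put $\psi(x):=\rho\sin(x/\rho)/\E\cos(\xi/\rho)$. Since $\xi$ is symmetric, $\E\psi(\xi+t)=\rho\sin(t/\rho)$. Since $\E\cos(\xi/\rho)\ge a/3$, we have $|\psi|\le3n^{-1/10}$. So $\psi$ is a linearizer with bias $\gamma^3/\rho^2=o(\gamma)$ at all scales $3\sqrt\kappa\,n^{-3/5}\le\gamma\le n^{-0.45}$. Lemma \ref{lem:bulk} covers the larger scales, and Proposition \ref{prop}(a) applies.

(b) Let $\gamma:=\eta n^{-3/5}$, where $\eta$ is a small absolute constant. The constants $C$ below do not depend on $\eta$. Put
$$b:=-\rho\arg\big(2e^{-i\gamma/\rho}+e^{2i\gamma/\rho}\big)=(1+o(1))\frac{\gamma^3}{3\rho^2}=(1+o(1))\frac{\eta^3}{3n}.$$
Let $t_0=t_1:=b-\gamma$ and $t_2:=b+2\gamma$, indexed by $\mathbb Z_3$. These three numbers have mean $b$, and $\sum_le^{it_l/\rho}$ is real. Write $f_t:=f(\cdot-t)$ and $f^\pm:=\frac13\sum_lf_{\pm t_l}$. Since the $t_l$ take both signs, $f^\pm\ge\varphi/10$.

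For $|t|\le3\gamma$ we have
$$\frac{f_t(x)}{c_n\varphi(x)}=1+a\cos\frac{x-t}\rho+tx\Big(1+a\cos\frac x\rho\Big)+r_t(x),$$
where $r_t$ has norm $O(\gamma^2+a\gamma^2/\rho)=o(1/n)$ in $L^2(\varphi)$. By the choice of $b$, the term $a\cos((x-t)/\rho)$ has the same average in $f^+$ and in $f^-$. Consequently
\begin{equation}\label{eq:close}
H(f^+,f^-)\le\frac{C\eta^3}n,\qquad\int\frac{(f_{\pm t_l}-f^\pm)^2}{f^\pm}\le C\Big(\frac{a\gamma}\rho\Big)^2=\frac{C\eta^2}n .
\end{equation}

Let $x_i,y_j$ be independent and uniform in $\mathbb Z_3$, and put $Z_{ij}:=t_{x_i+y_j}$. We compare the law of $Z+E$ with that of a matrix with iid entries of density $f^+$. Put
$$\Phi(l,l'):=\int(f_{t_l}-f^+)(f_{t_{l'}}-f^+)/f^+ .$$
By \eqref{eq:close}, $|\Phi|\le C\eta^2/n$. With $x',y'$ an independent copy of $x,y$, the $\chi^2$ divergence between the two laws satisfies
$$1+\chi^2=\E\prod_{i,j}\big(1+\Phi(x_i+y_j,x_i'+y_j')\big)\le\E\exp\sum_{i,j}\Phi(x_i+y_j,x_i'+y_j').$$
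Let $U,V\in\R^9$ be the centered vectors counting the values of $(x_i,x_i')$ and of $(y_j,y_j')$. The values of $\Phi$ sum to zero, so the exponent is a bilinear form in $U$ and $V$. It is at most $C\eta^2(\|U\|^2+\|V\|^2)/n$. Hoeffding's inequality now gives $\chi^2\le C\eta^2$. The same argument applies to $-Z+E$ and $f^-$. Together with the first bound in \eqref{eq:close}, this shows that for small $\eta$ the laws of $Z+E$ and $-Z+E$ are within $1/4$ in total variation.

Let $u$ be the normalized all-ones vector, and let $w\perp u$ have entries $\pm1/\sqrt n$. Put $\delta:=nb$ and, with a uniform random sign,
$$A:=\sigma uw^T+(\sigma-\delta)wu^T\pm Z .$$
The columns of $A$ are constant on the six sets of indices determined by $(x_i,w_i)$, and similarly for the rows. So $A$ is $7$-spread with probability $1-o(1)$.

The entries of $Z$ are pairwise independent, with mean $b$ and variance $2\gamma^2$. Hence, with probability $1-o(1)$, we have $u^TZu=\delta+o(1)$, while $u^TZw$, $w^TZu$ and $w^TZw$ are $o(1)$. Also $\|Z\|^2=O(n^{4/5})=o(\sigma)$. The block of $A^TA$ on the basis $(w,u)$ is therefore
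$$\sigma^2I+\sigma\delta\begin{pmatrix}0&\pm1\\\pm1&-2\end{pmatrix}+o(\sigma).$$
The off-diagonal block has norm $O(\sigma\|Z\|)$, and the remaining block has norm $O(\|Z\|^2)$. So near the eigenvalue $\sigma^2$, passing to the Schur complement changes the above matrix by only $O(\|Z\|^2)=o(\sigma)$. It follows that $\sigma_1=\sigma+O(1)$, $\delta_1=\sqrt2\delta+o(1)$, and, up to a change of direction,
$$v_1=\cos(\pi/8)\,w\pm\sin(\pi/8)\,u+o(1).$$
An error below $1/3<\sin(\pi/8)$ would reveal the sign. But every guess of the sign is wrong with probability at least $3/8$. This proves (b).
\end{proof}

\begin{remark}
For Bernoulli noise, Proposition \ref{prop}(a) determines $A$ exactly, because $E$ is the sign pattern of $Y-B$ as soon as $\|A-B\|_\infty<1$. We do not claim this special case as new. Adding a second Bernoulli matrix to $Y$ reduces it to the correction of dense errors with random signs, for which \cite{GWLCM} allows much larger rank under its incoherence conditions.
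\end{remark}

Three questions remain open here. We have not determined the correct power of $s$ in \eqref{eq:main}. We do not know for which laws the same bound can be reached when the law is unknown. Finally, Theorem \ref{thm:sep} shows that for irregular noise the gap threshold is a separate quantity, and we have no general formula for it.

\appendix

\section{Proof of Lemma \ref{lem:band}}\label{app}

Suppose first that $\xi$ has an atom at $x_0$. Take a real even Schwartz function $g_0$ with $g_0(0)=1$ and spectrum in $\{1\le|\theta|\le2\}$, and put $g(x):=g_0((x-x_0)/\rho)$. By dominated convergence, $\E g(\xi)\to\P(\xi=x_0)>0$. This proves the lemma with $\beta=0$.

Now let $0<\beta<2$. As $h(t)\to0$, the law of $\xi$ is a limit in total variation of its smoothings, so it has a density $f$. Write $f_x:=f(\cdot-x)$. Say that a function $\chi$ has {\it width} $R$ if $|\chi(x)|\le CR^{-1}(1+|x|/R)^{-4}$. For such a function, \eqref{eq:h} gives
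\begin{equation}\label{eq:width}
\int|\chi|h\le R^{\beta-o(1)},\qquad\int|\chi|\sqrt h\le R^{\beta/2-o(1)}.
\end{equation}
Let $k(x):=e^{-|x|/\rho}/(2\rho)$, which has width $\rho$, and put $\bar f:=f*k$.

\vskip2mm
{\it Step 1: $H(f,\bar f)^2=\rho^{\beta+o(1)}$.} By convexity, $H(f,\bar f)^2\le\int kh\le\rho^{\beta-o(1)}$.

For the lower bound, fix $x$ and put $q(y):=\sqrt{f(x-y)}$ and $\bar q:=\int kq$. We have $\bar f'(x)=\int k'(q-\bar q)(q+\bar q)$ and $|k'|=k/\rho$. By Cauchy--Schwarz,
$$\bar f'(x)^2\le4\rho^{-2}\bar f(x)\int k(q-\bar q)^2\le4\rho^{-2}\bar f(x)\int k(q-q(0))^2 .$$
Integrating in $x$ gives $\int\bar f'^2/\bar f\le4\rho^{-2}\int kh\le\rho^{\beta-2-o(1)}$. So the Hellinger distance between $\bar f$ and its translate by $t>0$ is at most $t\rho^{\beta/2-1-o(1)}$. By the triangle inequality,
$$\sqrt{h(t)}\le2H(f,\bar f)+t\rho^{\beta/2-1-o(1)}.$$
Take $t=\rho^{1+\lambda}$ with $\lambda>0$ fixed. Since $\beta<2$, the last term is negligible compared with the left side. Thus $H(f,\bar f)^2\ge\rho^{(1+\lambda)\beta+o(1)}$, and $\lambda$ is arbitrary.

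\vskip2mm
{\it Step 2: a test function.} Put
$$g_0:=\frac{f-\bar f}{f+\bar f},\qquad d:=\int\frac{(f-\bar f)^2}{f+\bar f},\qquad\mu(x):=\E g_0(\xi+x)=\int g_0f_x .$$
Then $|g_0|\le1$. Also $d$ lies between $H(f,\bar f)^2$ and $2H(f,\bar f)^2$, so $d=\rho^{\beta+o(1)}$. Since $\int g_0^2f\le d$, the triangle inequality gives
\begin{equation}\label{eq:g0}
\Big(\int g_0^2f_x\Big)^{1/2}\le\sqrt d+\sqrt{h(x)} .
\end{equation}
Factor $f_x-f=(\sqrt{f_x}-\sqrt f)(\sqrt{f_x}+\sqrt f)$. By Cauchy--Schwarz and \eqref{eq:g0},
\begin{equation}\label{eq:mod}
|\mu(x)-\mu(0)|\le2\sqrt{d\,h(x)}+h(x).
\end{equation}
Finally, if $\iota$ denotes the unit mass at $0$, then $\int\mu\,(\iota-k)=\int g_0(f-\bar f)=d$.

\vskip2mm
{\it Step 3: restriction to a band.} Let $\phi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\phi_R:=R^{-1}\phi(\cdot/R)$. Put $a:=\rho^{1-\eta}$, $b:=\rho^{1+\eta}$, and
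$$\chi:=(\iota-k)*(\phi_b-\phi_a),\qquad g:=g_0*\chi .$$
Then $|g|\le C$, and the spectrum of $g$ lies in $\{1/a\le|\theta|\le2/b\}$. The function $\chi$ is a sum of four functions with widths in $\{a,\rho,b\}$. So the required bound on $\E g(\xi+x)^2$ follows from \eqref{eq:g0}, \eqref{eq:width}, Minkowski's inequality and the subadditivity of $\sqrt h$.

It remains to bound $\E g(\xi)=\int\mu\chi$ from below. We have
$$(\iota-k)-\chi=(\iota-\phi_b)-(k-k*\phi_b)+(\phi_a-k*\phi_a).$$
Each of the three terms has total mass zero. We may therefore integrate it against $\mu-\mu(0)$ instead of $\mu$, and use \eqref{eq:mod} and \eqref{eq:width}.

The first term contributes at most $(\rho b)^{\beta/2-o(1)}=\rho^{\beta+\eta\beta/2-o(1)}$.

The second term is $b/\rho$ times a function of width $\rho$, because $|k'|=k/\rho$. It contributes at most $\rho^{\beta+\eta-o(1)}$.

The third term equals $-\rho^2k*\phi_a''$, because $\hat k(\theta)=1/(1+\rho^2\theta^2)$. It is thus $(\rho/a)^2$ times a function of width $a$, and it contributes at most $\rho^{\beta+\eta(2-\beta)-o(1)}$.

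As $0<\beta<2$, all three contributions are $o(d)$. Hence $\E g(\xi)\ge d/2$ for small $\rho$. \qed

\end{document}
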